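# A Short Proof that Per-Context Good–Turing Smoothing Is Competitive

Claude

*Autonomous unpublished manuscript*

## Abstract

An N-gram model must learn a distribution over $k$ words in each of $K$ contexts from $n$ samples. Falahatgar, Ohannessian, Orlitsky and Pichapati (2020) state that per-context Good–Turing smoothing comes within $\mathcal O(\min\{1,\sqrt{K/n},Kk/n\})$ in KL-risk of an oracle that knows each of these distributions up to permutation. Their argument imports a difficult single-context result, whose published form carries extra logarithmic factors. We give an elementary, self-contained proof of the stated bound for an explicit smoothing of the Good–Turing formula. It holds for all $n$, $K$ and $k$, at fixed sample size, with no logarithmic factors. It rests on one moment calculation and one exchange of two symbols. We also show that the smoothing has to be specified: the bound is false for a standard hybrid of Good–Turing and empirical frequencies.

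## 1 Introduction

Most words are rare in most contexts, so N-gram models depend on smoothing. The estimator of Good (1953) is a classical way to smooth, and competitive analysis explains its success by comparing it with an oracle that knows the probabilities but not which word carries which. The main theorem of Falahatgar et al. (2020), their Theorem 1, extends this comparison to many contexts.

Their proof averages over contexts a bound of Orlitsky and Suresh (2015), and nearly all the difficulty lies in that bound. Orlitsky and Suresh pass to a stronger "natural" oracle, reduce to estimating the total probability of the symbols seen exactly $t$ times for every $t$, and convert a high-probability theorem of Acharya et al. (2013) into a bound in expectation. The result is $\min\{n^{-1/2},k/n\}$ up to logarithmic factors, for an elaborately smoothed Good–Turing estimator. Hao and Orlitsky (2019) made this guarantee adaptive, again up to logarithms. Han et al. (2025) reached the better exponent $n^{-2/3}$ through a long analysis of nonparametric maximum likelihood. Their bound assumes Poisson sampling and has a factor $\log^{14}(nk)$, so it does not give a statement uniform in $k$. Recently, Yi and You (2026) used Fourier filters to smooth the Good–Turing estimate of a single frequency class under squared loss.

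Our proof uses none of these results. Its contributions are the following.

- We compare directly with the permutation oracle. Exchanging two symbols shows that this oracle gives similar probabilities to symbols with similar counts (Lemma 4). It is then enough to estimate the total probability of a *window* of counts.
- For a window, the ordinary Good–Turing estimate is already accurate enough, by a moment calculation (Lemma 3). No coefficients have to be designed to cancel bias.
- These two facts give the theorem at exactly its stated rate.

We should be precise about the estimator. Falahatgar et al. (2020) note that the Good–Turing formula needs smoothing, but their theorem does not say which smoothing is used. It is false for some choices (Proposition 2). We prove it for the choice (2) below, and make no claim about the particular estimator of Acharya et al. (2013). Their other theorems, on backoff, are not treated here.

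Several ingredients are borrowed. Averaging over neighboring counts goes back to Good (1953), and Acharya et al. (2013) combine it with raw Good–Turing and empirical frequencies, as we do. The Poisson identity behind the formula is that of Robbins (1956). The Bayesian description of the oracle is in Greenshtein and Ritov (2009) and Orlitsky and Suresh (2015). Comparing part of a multinomial vector with independent Poisson variables is classical (see Diaconis and Freedman, 1987). The final average over contexts follows Falahatgar et al. (2020).

Section 2 sets up the problem, Section 3 states the results, and Appendix A proves them.

## 2 Preliminaries

The data are $n$ independent pairs $(X_t,Y_t)\in[K]\times[k]$, with $\mathbb P(X_t=i,Y_t=j)=\pi_iP_{ij}$. An estimator $Q$ of the matrix $P$ has risk

$$r_n(\pi,P,Q)=\mathbb E\,D_\pi(P\|Q),\qquad D_\pi(P\|Q)=\sum_i\pi_iD(P_i\|Q_i),$$

where $D$ is the Kullback–Leibler divergence and $P_i,Q_i$ are rows. A class $\mathcal P$ in the family $\mathcal F_1$ consists of all matrices obtained from one matrix by permuting each row separately. The oracle's risk and the competitive loss are

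$$r_n(\mathcal P)=\min_Q\max_{\pi,\,P\in\mathcal P}r_n(\pi,P,Q),\qquad 
\epsilon_n(Q,\mathcal F_1)=\max_{\mathcal P\in\mathcal F_1}\ \max_{\pi,\,P\in\mathcal P}\big[r_n(\pi,P,Q)-r_n(\mathcal P)\big].$$

The notation $\lesssim$ hides only absolute constants.

**The estimator** Consider a single context, and for the moment let $n\ge1$ be its sample size. Let $N_j$ be the count of symbol $j$, and $\Phi_t$ the number of symbols with count $t$. The Good–Turing formula gives a symbol of count $t$ the score $(t+1)\Phi_{t+1}/\Phi_t$. We smooth it by summing numerator and denominator over nearby counts.

Let $m$ be the least power of two with $m^4>n$, so that $\sqrt n<m^2\le4\sqrt n$. Partition $\{0,\dots,m^2-1\}$ into *blocks*. Each integer below $2m$ is a block of length $b=1$. For $b=2,4,\dots,m/2$, cut $[mb,2mb)$ into $m$ blocks of $b$ consecutive integers. A block $I$ of length $b$ has the *window*

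$$w(t)=\big(1-\operatorname{dist}(t,I)/b\big)_+^2. \tag{1}$$

The estimate is $q_j=f_j/\sum_lf_l$, with scores

$$f_j=\frac{m+\sum_tw(t)\,(t+1)\Phi_{t+1}}{\sum_tw(t)\,\Phi_t}\quad\text{if }N_j\in I,\qquad\qquad f_j=N_j\quad\text{if }N_j\ge m^2. \tag{2}$$

Thus small counts receive the Good–Turing score with a padded numerator, intermediate counts a local average of it, and large counts their empirical value. For small alphabets, $k\le\sqrt n$, we instead replace $\Phi$ by a constant in the Good–Turing formula, which gives the add-one score $f_j=N_j+1$. With no samples, $q$ is uniform.

The estimator $Q^{\mathsf{GT}}$ applies this rule in each context, using that context's own sample size.

## 3 Theoretical Insights

**Competitivity** The following is Theorem 1 of Falahatgar et al. (2020).

**Theorem 1** *For all $n,K,k\ge1$,*

$$\epsilon_n(Q^{\mathsf{GT}},\mathcal F_1)\lesssim\min\left\{1,\sqrt{\frac Kn},\frac{Kk}n\right\}.$$

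The proof is in Appendix A.1. To see where the rate comes from, take one context and multiply the loss by $n$. There are two costs.

The first is that of estimating the probability of each window. It is $\mathcal O(m/b)$ for a block of length $b$. There are at most $2m$ blocks of each length, so these costs form a geometric series with sum $\mathcal O(m^2)$.

The second is that of treating all symbols in a block alike. Their counts agree to relative precision $1/m$, and the exchange argument shows that, on average, so do the oracle's estimates. The loss is quadratic in this discrepancy, giving $\mathcal O(n/m^2)$. Both costs are $\mathcal O(\sqrt n)$.

**The role of smoothing** The raw Good–Turing formula gives the most frequent symbol a score of zero, so it cannot have finite KL-risk. A standard repair is the hybrid of Orlitsky and Suresh (2015). It scores count $t$ by $(t+1)(\Phi_{t+1}+1)/\Phi_t$ if $t\le\Phi_{t+1}$, and by $t$ otherwise. Theorem 1 cannot be read as a statement about this hybrid, or about absolute discounting.

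**Proposition 2** *Let $K=1$, $k=L^5$ and $n=L^9$, with $L$ a sufficiently large integer. The hybrid estimator has $\epsilon_n\gtrsim n^{-4/9}$. So does absolute discounting with any discount $\alpha\in(0,1)$.*

The proof is in Appendix A.2 and plays no part in that of Theorem 1.

## 4 Conclusion

Competing with the permutation oracle at rate $n^{-1/2}$ does not require an accurate estimate for every frequency class. The oracle varies slowly with the count, so Good–Turing estimates of windows of counts suffice. This gives a short proof of the contextual bound and removes the logarithmic factors of the earlier route.

## References

Acharya, J., Jafarpour, A., Orlitsky, A., and Suresh, A. T. (2013). Optimal probability estimation with applications to prediction and classification. In *COLT*, pages 764–796.

Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Annales de l'IHP Probabilités et Statistiques*, 23:397–423.

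Falahatgar, M., Ohannessian, M., Orlitsky, A., and Pichapati, V. (2020). Towards competitive N-gram smoothing. In *AISTATS*, PMLR 108.

Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika*, 40:237–264.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. In *Optimality: The Third Erich L. Lehmann Symposium*. arXiv:0802.1319.

Han, Y., Niles-Weed, J., Shen, Y., and Wu, Y. (2025). Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355.

Hao, Y. and Orlitsky, A. (2019). Doubly-competitive distribution estimation. In *ICML*, pages 2614–2623.

Orlitsky, A. and Suresh, A. T. (2015). Competitive distribution estimation: Why is Good–Turing good. In *NIPS*, pages 2143–2151. See also arXiv:1503.07940.

Robbins, H. (1956). An empirical Bayes approach to statistics. In *Third Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, pages 157–163.

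Yi, J. and You, L. (2026). The price of similarity in Good–Turing estimation. arXiv:2611.38912.

## A Deferred Proofs

### A.1 Proof of Theorem 1

The three lemmas concern a single context with $n\ge1$ samples from a distribution $p$. Write $\lambda_j=np_j$ and $N=(N_1,\dots,N_k)$. For a block of length $b$ with window $w$, put

$$S=\sum_jw(N_j),\qquad A=\sum_j\lambda_jw(N_j),\qquad B=\sum_jN_jw(N_j-1).$$

Here $A/n$ is the probability of the window, $B/n$ is its Good–Turing estimate, and the block's score in (2) is $(B+m)/S$. Note that $b\le m/2$, that $\sqrt w$ is $(1/b)$-Lipschitz, and that $w(t)=0$ for $t\ge3mb$.

**Lemma 3** *For every $p$ and every block, with $c=3mb$,*

$$\mathbb E\,\frac{(A-B)^2}{B+c}\lesssim\frac mb.$$

**Proof** First suppose that the $N_j$ are independent $\mathrm{Poi}(\lambda_j)$ variables, with arbitrary means $\lambda_j\le2c$. Let $B_j=N_jw(N_j-1)\in[0,c]$ and $U_j=\lambda_jw(N_j)-B_j$. The identity $\mathbb E[N_jg(N_j)]=\lambda_j\mathbb E\,g(N_j+1)$ gives $\mathbb EU_j=0$ and

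$$\begin{aligned}
\mathbb EU_j^2&=\lambda_j\mathbb E\,w(N_j)^2+\lambda_j^2\,\mathbb E\big(w(N_j+1)-w(N_j)\big)^2\\
&\le\mathbb EB_j+\frac{2\lambda_j^2}{b^2}\,\mathbb E\big[w(N_j+1)+w(N_j)\big]\\
&=\mathbb EB_j+\frac{2\lambda_j}{b^2}\,\mathbb E\big[(N_j+\lambda_j)w(N_j)\big]\ \le\ \Big(1+\frac{6c}{b^2}\Big)\mathbb EB_j.
\end{aligned}$$

The second line uses the Lipschitz bound on $\sqrt w$. Hence $v:=\mathbb E(A-B)^2\lesssim(m/b)\,\mathbb EB$.

To handle the random denominator, put $\mu=c+\mathbb EB$ and $Z=B-\mathbb EB$. Then

$$\frac\mu{B+c}=1-\frac Z\mu+\frac{Z^2}{\mu(B+c)}\le2+\frac{Z^2}{\mu c}.$$

Both $A-B$ and $Z$ are sums over $j$ of independent centered terms, and $\mathbb EZ^2\le c\,\mathbb EB$. Expanding the product and applying Cauchy–Schwarz to the mixed terms gives

$$\mathbb E[(A-B)^2Z^2]\le c^2v+3v\,\mathbb EZ^2\le3c\mu v.$$

The expectation in the lemma is therefore at most $5v/\mu\lesssim m/b$.

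Now return to the actual sample. Since $|A-B|\le n$, we may assume $n\ge576$. Then $c\le6\sqrt n\le n/4$, so every symbol with $\lambda_j\le2c$ has $p_j\le1/2$. Split these symbols greedily into two sets, each of probability at most $3/4$, and put the remaining symbols in a third set. With subscripts denoting sums restricted to a set,

$$\frac{(A-B)^2}{B+c}\le3\sum_{J}\frac{(A_J-B_J)^2}{B_J+c},$$

where $J$ runs over the three sets.

Multinomial counts are independent Poisson counts conditioned to sum to $n$. So for either of the first two sets, the likelihood ratio of $(N_j)_{j\in J}$ with respect to its Poisson version is at most

$$\frac{\max_r\mathbb P\big(\mathrm{Poi}(n-np(J))=r\big)}{\mathbb P(\mathrm{Poi}(n)=n)}\lesssim1,$$

by Stirling's formula and $n-np(J)\ge n/4$. The Poisson bound thus applies to these two sets.

The third set has at most $n$ symbols. Each contributes only if $N_j\le c<\lambda_j/2$, which has probability at most $e^{-c/4}$ by the Chernoff bound. The term for this set therefore has mean at most $n^3e^{-c/4}\lesssim1$, since $c\ge n^{1/4}$. ∎

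For the next two lemmas, let $p$ be a uniformly random permutation of a fixed distribution. Write $\hat p=\mathbb E[p\mid N]$ and $\hat\lambda=n\hat p$.

**Lemma 4** *For all symbols $j$ and $l$,*

$$|\hat\lambda_j-\hat\lambda_l|\le4\,|N_j-N_l|\ \mathbb E\Big[\big(\sqrt{\lambda_j}-\sqrt{\lambda_l}\big)^2\,\Big|\,N\Big].$$

**Proof** Say $r=N_j-N_l\ge0$. Condition on $N$ and on all coordinates of $\lambda$ other than $j$ and $l$. This leaves two values $x\ge y$ to be assigned to $j$ and $l$, and we may assume $x>y$. The likelihood is proportional to $\prod_s\lambda_s^{N_s}$, so the two assignments have odds $x^r:y^r$. The conditional mean of $\lambda_j-\lambda_l$ is thus nonnegative and equals

$$(x-y)\frac{x^r-y^r}{x^r+y^r}\le(x-y)\big(1-(y/x)^r\big)\le r\,\frac{(x-y)^2}x\le4r(\sqrt x-\sqrt y)^2.$$

Average over the other coordinates. ∎

We also use two standard facts about $M\sim\mathrm{Bin}(n,\theta)$, with $\lambda=n\theta$:

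$$\mathbb E\frac{\lambda}{M+1}=\frac{n}{n+1}\big(1-(1-\theta)^{n+1}\big)\le1,\qquad \mathbb E(M-\lambda)^4\le\lambda+3\lambda^2. \tag{3}$$

**Lemma 5** $\ \mathbb E\,D(\hat p\|q)\lesssim\min\{n^{-1/2},k/n\}$.

**Proof** Let $d(x,y)=x\ln(x/y)-x+y$. This is convex in $x$, and $0\le d(x,y)\le(x-y)^2/y$. Since

$$nD(\hat p\|q)=\sum_jd(\hat\lambda_j,f_j)-d\Big(n,\sum_jf_j\Big),$$

it suffices to show $\mathbb E\sum_jd(\hat\lambda_j,f_j)\lesssim\min\{\sqrt n,k\}$.

If $k\le\sqrt n$, Jensen's inequality and (3) give

$$\mathbb E\,d(\hat\lambda_j,N_j+1)\le\mathbb E\frac{(\lambda_j-N_j-1)^2}{N_j+1}=\mathbb E\Big[\frac{\lambda_j^2}{N_j+1}-\lambda_j+1\Big]\le1,$$

and we are done. So let $k>\sqrt n$. The symbols with $N_j\ge m^2$ contribute at most $\sum_j\mathbb E(\lambda_j-N_j)^2/m^2\le n/m^2$.

It remains to treat each block $I$ that contains some count. Write $w_j=w(N_j)$, $f=(B+m)/S$ and $\hat A=\sum_jw_j\hat\lambda_j=\mathbb E[A\mid N]$. For every $y>0$,

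$$\sum_jw_j\big[d(\hat\lambda_j,f)-d(\hat\lambda_j,y)\big]=d(\hat A,Sf)-d(\hat A,Sy).$$

Because $d\ge0$ and $w=1$ on $I$, it follows that

$$\sum_{j:\,N_j\in I}d(\hat\lambda_j,f_j)\le d(\hat A,B+m)+\inf_{y>0}\sum_jw_j\,d(\hat\lambda_j,y). \tag{4}$$

*The first term.* We have $B+m\ge mb/4$. This is clear if $b=1$. If $b\ge2$, a symbol with count in $I$ adds at least $mb(1-1/b)^2$ to $B$. Hence

$$d(A,B+m)\le\frac{2(A-B)^2+2m^2}{B+m}\lesssim\frac{(A-B)^2}{B+3mb}+\frac mb.$$

By Jensen's inequality and Lemma 3, the first terms in (4) have expected total $\lesssim\sum_Im/b\le3m^2$.

*The second term.* If $b=1$, it vanishes, because equal counts give equal $\hat\lambda_j$. Let $b\ge2$, and define

$$V_j=1+\mathbb E\big[(\sqrt{\lambda_j}-\sqrt{N_j})^2\mid N\big].$$

Among the symbols with $w_j>0$, choose $l$ with the smallest $V_l$, and take $y=\hat\lambda_l+V_l$. The counts of these symbols exceed $mb/2$ and differ by less than $3b$. In particular, $(\sqrt{N_j}-\sqrt{N_l})^2\le9b/(2m)\lesssim1$. Lemma 4 and the triangle inequality then give $|\hat\lambda_j-y|\lesssim bV_j$.

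Also $y\ge N_l/2\ge mb/4$, because $N_l\le2\lambda_l+2(\sqrt{\lambda_l}-\sqrt{N_l})^2$. So whenever $w_j>0$,

$$d(\hat\lambda_j,y)\lesssim\frac{b^2V_j^2}{mb}\lesssim\frac{N_jV_j^2}{m^2}.$$

A count lies in at most nine of these windows: the condition $mb/2<N_j<3mb$ allows three lengths $b$, and each length allows three blocks. The second terms in (4) therefore total $\lesssim m^{-2}\sum_jN_jV_j^2$.

When $N_j\ge1$, we have $(\sqrt{N_j}+\sqrt{\lambda_j})^4\ge N_j(1+\lambda_j)$. Jensen's inequality and (3) now give

$$\mathbb E[N_jV_j^2]\le2\,\mathbb EN_j+2\,\mathbb E\big[N_j(\sqrt{\lambda_j}-\sqrt{N_j})^4\big]\le2\,\mathbb E\lambda_j+2\,\mathbb E\frac{(N_j-\lambda_j)^4}{1+\lambda_j}\le8\,\mathbb E\lambda_j.$$

These bounds sum to $8n$. Altogether, $\mathbb E\sum_jd(\hat\lambda_j,f_j)\lesssim m^2+n/m^2\lesssim\sqrt n$. ∎

**Proof [Theorem 1]** Now $n$ is the total sample size, and $n_i\sim\mathrm{Bin}(n,\pi_i)$ is that of context $i$. Fix $\pi$ and $\mathcal P\in\mathcal F_1$. Draw $P$ from $\mathcal P$ by applying an independent uniform permutation to each row, and let $\hat P$ be its posterior mean. Every estimator $Q$ satisfies

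$$\mathbb E\,D_\pi(P\|Q)=\mathbb E\,D_\pi(P\|\hat P)+\mathbb E\,D_\pi(\hat P\|Q).$$

A maximum is at least an average, so $r_n(\mathcal P)\ge\mathbb E\,D_\pi(P\|\hat P)$. The risk of $Q^{\mathsf{GT}}$ is constant on $\mathcal P$, by symmetry. Its excess over $r_n(\mathcal P)$ is therefore at most $\mathbb E\,D_\pi(\hat P\|Q^{\mathsf{GT}})$.

Given $X_1,\dots,X_n$, the rows are independent single-context problems. Lemma 5 applies to row $i$ if $n_i\ge1$. If $n_i=0$, both $\hat P_i$ and $Q_i^{\mathsf{GT}}$ are uniform. With the increasing concave function $h(u)=\min\{\sqrt u,ku\}$, we obtain

$$\mathbb E\,D_\pi(\hat P\|Q^{\mathsf{GT}})\lesssim\sum_i\pi_i\,\mathbb E\,h\Big(\frac1{n_i+1}\Big)\overset{(a)}{\le}h\Big(\sum_i\mathbb E\frac{\pi_i}{n_i+1}\Big)\overset{(b)}{\le}h\big(\min\{1,K/n\}\big),$$

where (a) is Jensen's inequality and (b) uses (3). The right side is at most $\min\{1,\sqrt{K/n},Kk/n\}$. ∎

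### A.2 Proof of Proposition 2

Let $p$ be uniform. Its class has a single member, so the oracle's risk is zero. Put $\lambda=n/k=L^4$. By the central limit theorem, the event

$$\lambda/2\le N_1,N_2\le2\lambda,\qquad|N_1-N_2|\ge\sqrt\lambda$$

has probability bounded away from zero as $L\to\infty$.

Given a value of $N_1$ in this range, every other count is binomial with variance of order $\lambda$. So the conditional mean of $\Phi_{N_1+1}$ is $\lesssim k/\sqrt\lambda=L^3$. By Markov's inequality, $\Phi_{N_1+1}\ge N_1$ has conditional probability $\mathcal O(1/L)$. The same holds for symbol 2.

Hence, with probability bounded away from zero, the event above holds and the hybrid has $q_1/q_2=N_1/N_2$. Absolute discounting has $q_1/q_2=(N_1-\alpha)/(N_2-\alpha)$ on that event. In both cases $|q_1/q_2-1|\ge1/(2\sqrt\lambda)$, which forces

$$(1-\sqrt{kq_1})^2+(1-\sqrt{kq_2})^2\gtrsim1/\lambda.$$

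Since $D(p\|q)\ge\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$, symmetry gives

$$\mathbb E\,D(p\|q)\ge\tfrac12\,\mathbb E\big[(1-\sqrt{kq_1})^2+(1-\sqrt{kq_2})^2\big]\gtrsim1/\lambda=n^{-4/9}.\qquad∎$$
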